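\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\textbf{A short proof of the analogue of C.R.~Rao's theorem}}

\centerline{\textbf{for locally compact Abelian groups}}

\bigskip

\begin{quote}
\small Consider two linear forms of three independent random variables which take values in a second countable locally compact Abelian group and have nonvanishing characteristic functions. G.M.~Feldman showed that, under injectivity conditions on the coefficients, the joint distribution of the forms determines the three distributions up to a shift. We deduce this theorem from one identity, with no finite differences and no division into cases. The same device gives a short proof of his companion theorem on four random variables with values in an \text{\boldmath $a$}-adic solenoid.
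\end{quote}

\bigskip

\centerline{\bf 1. Introduction}

\bigskip

Let $\xi_1,\xi_2,\xi_3$ be independent real random variables whose characteristic functions have no zeros. I.~Kotlarski \cite{K} showed that their distributions can be recovered, up to a shift, from the distribution of $(\xi_1-\xi_3,\xi_2-\xi_3)$. B.L.S.~Prakasa Rao \cite{PR} carried this over to locally compact Abelian groups. On the real line, C.R.~Rao \cite{R} replaced the two differences by any forms $\sum a_j\xi_j$, $\sum b_j\xi_j$ with $a_ib_j\ne a_jb_i$ for $i\ne j$. The group analogue of C.R.~Rao's result is due to G.M.~Feldman \cite[Theorem 1]{F}.

\medskip

{\bf Theorem A}. {\it Suppose that $\xi_1,\xi_2,\xi_3$ are independent, take values in a second countable locally compact Abelian group $X$, and have nonvanishing characteristic functions. Put $L_2=b_1\xi_1+b_2\xi_2+b_3\xi_3$, where $b_j$ are continuous endomorphisms of $X$. In each of the following cases the distribution of $(L_1,L_2)$ determines the distribution of every $\xi_j$ up to a shift:

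$(I)$ $L_1=\xi_1+\xi_2+\xi_3$, and ${\rm Ker}(b_i-b_j)=\{0\}$ for $i\ne j$;

$(II)$ $L_1=\xi_1+\xi_2$, and ${\rm Ker}(b_1-b_2)={\rm Ker}\,b_3=\{0\}$.}

\medskip

The proof in \cite{F} solves a functional equation with three unknown functions by the finite difference method. In this note we eliminate random variables instead of unknown functions. Two suitable combinations of $L_1$ and $L_2$ have only one of the $\xi_j$ in common. When their joint characteristic function is divided by the two marginal ones, as in Kotlarski's argument, the other variables cancel. This single computation covers both cases and all three variables (Section 2). In Section 3 we apply it to the second theorem of \cite{F}. Section 4 compares the proofs and says what is borrowed.

Throughout, $X$ is a second countable locally compact Abelian group, $Y$ is its character group, and $(x,y)$ is the pairing between them. The adjoint $\tilde c$ of a continuous endomorphism $c$ of $X$ is given by $(cx,y)=(x,\tilde cy)$. We write $E_x$ for the unit mass at $x$. The characteristic function $\hat\mu(y)=\int_X(x,y)\,d\mu(x)$ of a distribution $\mu$ is continuous, satisfies $\hat\mu(-y)=\overline{\hat\mu(y)}$, and determines $\mu$ (\cite[Chapter IV]{P}).

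Beyond this, Section 2 uses two textbook facts. The map $x\mapsto(x,\cdot)$ is an isomorphism of $X$ onto the character group of $Y$ (Pontryagin duality, \cite[(24.8)]{HR}). A proper closed subgroup $H$ of $Y$ is annihilated by some nontrivial character of $Y$ (\cite[(22.17)]{HR}, applied to $Y/H$).

\bigskip

\centerline{\bf 2. Proof of the main theorem}

\bigskip

Let $a_j,b_j$ be continuous endomorphisms of $X$, and put
$$
L_1=\sum_j a_j\xi_j,\qquad L_2=\sum_j b_j\xi_j,\qquad c_{ij}=a_ib_j-b_ia_j.
$$
Both cases of Theorem A are instances of the condition
\begin{equation}\label{cond}
c_{ii}=0 \ \mbox{ for all } i,\qquad {\rm Ker}\,c_{ij}=\{0\} \ \mbox{ for } i\ne j.
\end{equation}
Indeed, in case $(I)$ every $a_j$ is the identity and $c_{ij}=b_j-b_i$. In case $(II)$ we have $a_3=0$ instead, so that $c_{ii}=0$, $c_{12}=-c_{21}=b_2-b_1$, and $c_{i3}=-c_{3i}=b_3$ for $i=1,2$. Theorem A is therefore contained in the following statement.

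\begin{theorem}\label{th1}
Let $\xi_1,\xi_2,\xi_3$ be independent $X$-valued random variables with nonvanishing characteristic functions, and let $(\ref{cond})$ hold. Then the distribution of $(L_1,L_2)$ determines the distribution $\mu_j$ of each $\xi_j$ up to a shift.
\end{theorem}

{\bf Proof}. Condition (\ref{cond}) is unchanged by permuting the indices, so it is enough to treat $\mu_3$. The form $N_i=a_iL_2-b_iL_1=\sum_jc_{ij}\xi_j$ does not contain $\xi_i$:
$$
N_1=c_{12}\xi_2+c_{13}\xi_3,\qquad N_2=c_{21}\xi_1+c_{23}\xi_3.
$$
For $u,v\in Y$ put $s=\tilde c_{13}u$ and $t=\tilde c_{23}v$. By independence,
$$
\Phi(u,v):={\bf E}[(N_1,u)(N_2,v)]=\hat\mu_2(\tilde c_{12}u)\,\hat\mu_1(\tilde c_{21}v)\,\hat\mu_3(s+t),
$$
and therefore
\begin{equation}\label{key}
\frac{\Phi(u,v)}{\Phi(u,0)\,\Phi(0,v)}=\frac{\hat\mu_3(s+t)}{\hat\mu_3(s)\,\hat\mu_3(t)}.
\end{equation}

Let $\nu_1,\nu_2,\nu_3$ be distributions with nonvanishing characteristic functions which give the same distribution of $(L_1,L_2)$. They give the same $\Phi$, so by (\ref{key}) the continuous function $f=\hat\nu_3/\hat\mu_3$ satisfies
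\begin{equation}\label{cauchy}
f(s+t)=f(s)f(t),\qquad s\in\tilde c_{13}(Y),\ t\in\tilde c_{23}(Y).
\end{equation}
These two subgroups are dense in $Y$, since an element of $X$ which annihilates $\tilde c_{i3}(Y)$, $i=1,2$, lies in ${\rm Ker}\,c_{i3}=\{0\}$. Hence (\ref{cauchy}) holds for all $s,t\in Y$, and in particular $|f(y)|^2=f(y)f(-y)=f(0)=1$. Thus $f$ is a character of $Y$. By duality $f(y)=(x,y)$ for some $x\in X$, that is, $\nu_3=\mu_3*E_x$. $\Box$

\begin{remark}
{\rm The functions $\hat\nu_j$ need not be assumed nonvanishing. To obtain (\ref{key}) for the $\nu_j$ one divides only by factors of $\Phi(u,0)\Phi(0,v)$, and this product is nonzero by the assumption on the $\hat\mu_j$.}
\end{remark}

\bigskip

\centerline{\bf 3. Four random variables on an \text{\boldmath $a$}-adic solenoid}

\bigskip

This section is not needed for Theorem A. Let $X$ be an \text{\boldmath $a$}-adic solenoid. We use only that $Y$ may be identified with a subgroup of the discrete group $\mathbb{Q}$ of rational numbers. The Gaussian distributions on $X$ are those with characteristic functions $(x,y)e^{-\sigma y^2}$, where $x\in X$ and $\sigma\ge0$ (see \cite[Section 3]{F}).

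When $a_1,a_2,a_3$ are the identity and $a_4$ is the identity or zero, the next statement is \cite[Theorem 2]{F}.

\begin{theorem}\label{th2}
Let $\xi_1,\dots,\xi_4$ be independent random variables with values in an \text{\boldmath $a$}-adic solenoid $X$ and with nonvanishing characteristic functions, and let $(\ref{cond})$ hold. Then the distribution of $(L_1,L_2)$ determines the distribution $\mu_j$ of each $\xi_j$ up to a Gaussian factor. That is, if distributions $\nu_j$ with nonvanishing characteristic functions give the same distribution of $(L_1,L_2)$, then for each $j$ either $\nu_j=\mu_j*\gamma_j$ or $\mu_j=\nu_j*\gamma_j$, where $\gamma_j$ is Gaussian.
\end{theorem}

{\bf Proof}. By symmetry it is enough to treat $\mu_4$. With $N_i=a_iL_2-b_iL_1$ as before,
$$
\Phi(u,v,w):={\bf E}[(N_1,u)(N_2,v)(N_3,w)]=\prod_{j=1}^4\hat\mu_j(\tilde c_{1j}u+\tilde c_{2j}v+\tilde c_{3j}w).
$$
Each of the first three factors equals $1$ at the origin and does not depend on one of $u,v,w$. These factors therefore cancel in the following quotient:
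$$
\frac{\Phi(u,v,w)\Phi(u,0,0)\Phi(0,v,0)\Phi(0,0,w)}{\Phi(u,v,0)\Phi(u,0,w)\Phi(0,v,w)}
=\frac{\hat\mu_4(r+s+t)\hat\mu_4(r)\hat\mu_4(s)\hat\mu_4(t)}{\hat\mu_4(r+s)\hat\mu_4(r+t)\hat\mu_4(s+t)}.
$$
Here $r=\tilde c_{14}u$, $s=\tilde c_{24}v$, $t=\tilde c_{34}w$. As above, $r,s,t$ run over dense subgroups, hence over the whole discrete group $Y$. So $f=\hat\nu_4/\hat\mu_4$ satisfies
$$
f(r+s+t)f(r)f(s)f(t)=f(r+s)f(r+t)f(s+t),\qquad r,s,t\in Y.
$$
For the symmetric function $B(s,t)=f(s+t)/(f(s)f(t))$ this reads $B(r+s,t)=B(r,t)B(s,t)$. Hence $B(y,y)=B(y,-y)^{-1}=|f(y)|^2$, and
\begin{equation}\label{bi}
B(my,ny)=|f(y)|^{2mn},\qquad y\in Y,\ m,n\in\mathbb{Z}.
\end{equation}

Since $Y\subset\mathbb{Q}$, any two elements $s,t\in Y$ are integer multiples of one element $y\in Y$. By (\ref{bi}), $B$ is therefore positive. This means that $f/|f|$ is multiplicative, so it equals $(x,\cdot)$ for some $x\in X$. Taking $m=n$ in (\ref{bi}) gives $|f(my)|=|f(y)|^{m^2}$, whence $s^{-2}\log|f(s)|=t^{-2}\log|f(t)|$ for all nonzero $s,t\in Y$. Call this common value $-\sigma$. Then $f(y)=(x,y)e^{-\sigma y^2}$. According to the sign of $\sigma$, either $f$ or $1/f$ is a Gaussian characteristic function. $\Box$

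\bigskip

\centerline{\bf 4. Comments}

\bigskip

The only earlier proof of Theorem A known to us is that of \cite{F}; its method is used again in \cite{F24}. It starts from an equation connecting the three ratios $\hat\nu_j/\hat\mu_j$ and removes two of them in turn, each time by shifting the arguments and dividing one equation by another. This two-step elimination is carried out three times: for case $(I)$, for $\xi_3$ in case $(II)$, and for the other variables in case $(II)$. Identity (\ref{key}) replaces all of these computations. It also expresses $\hat\mu_3(s+t)/(\hat\mu_3(s)\hat\mu_3(t))$ explicitly, on a dense set, in terms of the distribution of $(L_1,L_2)$.

The separate ingredients have earlier sources. Cancelling against the marginals to reach Cauchy's equation is the idea of Kotlarski \cite{K}, used on groups by Prakasa Rao \cite{PR}. Their theorems are not invoked here. They would not apply directly to $(N_1,N_2)$, because the common variable enters through two endomorphisms $c_{13}$, $c_{23}$ which need not be invertible or commute. The passage from (\ref{cauchy}) to a shift, by density and duality, is the same as in \cite{F}. Taking linear combinations of real observations to reach Kotlarski's setting is familiar in measurement error models; see, e.g., \cite{Hu}. On the dual side, $N_i$ corresponds to the points $(-\tilde b_iy,\tilde a_iy)$ of $Y^2$, which occur in \cite{F} as increments of the finite differences and in the proof of Proposition 1. The contribution of this note is to pass to the forms $N_i$ at the outset, under the symmetric condition (\ref{cond}), after which one cancellation suffices.

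For solenoids, \cite{F} studies the modulus and the argument of $f$ separately. The modulus requires a lemma on polynomials on groups. The argument requires a quoted result on the equation $g(u+v)g(u-v)=g^2(u)$ when $X$ has at most one element of order $2$. Our third-order equation for $f$ is equivalent to the one obtained there for $f/|f|$, and formula (\ref{bi}) takes the place of both auxiliary results.

\end{document}
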